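# A Short Proof of the Tight Rate of Distributed Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets distributed gradient methods converge with compressed messages. Berg Thomsen, Taylor and Dieuleveut (2026) determined the optimal step size, an optimal Lyapunov function and the exact worst-case rate of Error Feedback 21 ($\mathrm{EF^{21}}$) on smooth, strongly convex problems with any number of agents. They did the same for classic error feedback ($\mathrm{EF}$) when the agents share a minimizer. Their proofs use computer-assisted sum-of-squares identities and an earlier single-agent analysis. This paper proves both theorems, including all optimality claims, by one elementary argument. The upper bound follows from a weighted parallelogram identity and Young's inequality, and the hard instance is described by a $2\times2$ matrix. In both bounds, the square root of the rate appears as the positive root of the same quadratic.

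## 1. Introduction

When training is spread over many machines, sending gradients can cost more than computing them. In the usual model, $n$ agents and a server solve

$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f^{(i)}(x)\Big],
$$

where agent $i$ holds $f^{(i)}$ and compresses everything it sends.

**Assumption 1 (Contractive compressor).** For a given $\epsilon\in(0,1)$, the possibly random operator $\mathcal C$ satisfies $\mathbb E\|y-\mathcal C(y)\|^2\le\epsilon\|y\|^2$ for all $y\in\mathbb R^d$.

Each iteration uses fresh randomness, which agents may share. The two methods below compensate for the compression error. We write $g_k^{(i)}:=\nabla f^{(i)}(x_k)$, use a bar for the average over agents, and let $\eta>0$ be the step size.

**Algorithm 1: $\mathrm{EF}$** (Seide et al., 2014). The standard initialization is $e_0^{(i)}=0$.

$$
m_k^{(i)}=\mathcal C\big(e_k^{(i)}+\eta g_k^{(i)}\big),\qquad
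e_{k+1}^{(i)}=e_k^{(i)}+\eta g_k^{(i)}-m_k^{(i)},\qquad
x_{k+1}=x_k-\bar m_k .
$$

**Algorithm 2: $\mathrm{EF^{21}}$** (Richtárik et al., 2021). The standard initialization is $d_0^{(i)}=\mathcal C(g_0^{(i)})$.

$$
x_{k+1}=x_k-\eta\bar d_k,\qquad
d_{k+1}^{(i)}=d_k^{(i)}+\mathcal C\big(g_{k+1}^{(i)}-d_k^{(i)}\big).
$$

The exact rates were found by Berg Thomsen et al. (2025) for $n=1$ and by Berg Thomsen et al. (2026) for every $n$. For each method, the latter paper adds $3n$ inequalities, using multipliers that involve radicals. The remainder is written as three or four sums of squares, through an identity certified by computer algebra, and the signs of their coefficients are then checked. Some of these signs, as well as the lower bound, are taken from the single-agent paper.

### 1.1 Contributions

The theorems, step size and Lyapunov functions in Section 3 are due to Berg Thomsen et al. (2026). The contribution here is a simpler proof.

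**Rigor.** Every step can be checked by hand. The only external result is a textbook inequality for smooth, strongly convex functions. No single-agent theorem is assumed.

**Detailed contributions and outline.**

1. Appendix A.1 writes both methods as one recursion.
2. Appendix A.2 proves one inequality that gives both contraction bounds for all $n$.
3. Appendix A.3 proves multi-step tightness and optimality. The lower bound covers every Lyapunov function that is positive away from the fixed point, and shows that the optimal step size is unique.

## 2. Background

### 2.1 Related Work

The closest works are Berg Thomsen et al. (2025, 2026), which build on the automated Lyapunov analysis of Taylor et al. (2018). Our hard instance follows their approach: quadratic objectives, identical agents, a compressor that rescales its input, and the spectral radius of the resulting iteration.

Several other ingredients are standard. The virtual iterate $x_k-\bar e_k$ comes from perturbed iterate analysis (Mania et al., 2017) and was applied to $\mathrm{EF}$ by Stich et al. (2018). Centering the gradient as in (3) below is the loop transformation of control theory; see Hu and Lessard (2017). Richtárik et al. (2021) proved that $\mathrm{EF}$ and $\mathrm{EF^{21}}$ are equivalent for deterministic, additive, positively homogeneous compressors. Our common recursion is a weaker link, but it holds for every compressor.

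Young's inequality is also a routine tool in this area (Karimireddy et al., 2019; Richtárik et al., 2021). It is usually applied directly to the input of the compressor. We apply it after a change of variables, where it loses nothing in the worst case.

### 2.2 Assumptions and Notations

Fix $0<\mu<L$ and set $\kappa:=L/\mu$ and $s:=\sqrt\epsilon$. Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$, and let $x_\star$ be the minimizer of $f$.

For a tuple $y=(y^{(1)},\dots,y^{(n)})$ of vectors, put $\|y\|^2:=\frac1n\sum_i\|y^{(i)}\|^2$. A single vector is identified with the constant tuple, which has the same norm. Constant tuples are orthogonal to tuples of mean zero, so

$$
\|y\|^2=\|\bar y\|^2+\|y-\bar y\|^2. \tag{1}
$$

Expanding the squares gives the weighted parallelogram identity

$$
(1+s)\big(\|X\|^2+s\|Y\|^2\big)=\|X+sY\|^2+s\|X-Y\|^2. \tag{2}
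$$

Let $\varphi\in\mathcal F_{\mu,L}$ and $G:=\nabla\varphi(x)-\nabla\varphi(y)$. Theorem 2.1.12 of Nesterov (2004) states that $\|G\|^2+\mu L\|x-y\|^2\le(L+\mu)\langle G,x-y\rangle$. Completing the square turns this into

$$
\Big\|\nabla\varphi(x)-\nabla\varphi(y)-\frac{L+\mu}2(x-y)\Big\|\le\frac{L-\mu}2\,\|x-y\|. \tag{3}
$$

### 2.3 Methodology

**Lyapunov functions.** The state is $\xi_k=(x_k,g_k,d_k)$ for $\mathrm{EF^{21}}$ and $\xi_k=(x_k,g_k,m_k,e_k)$ for $\mathrm{EF}$. For $\mathrm{EF^{21}}$, the fixed point $\xi_\star$ has $x=x_\star$ and $d=g$. For $\mathrm{EF}$ with a shared minimizer, it is $(x_\star,0,0,0)$.

By a *Lyapunov function* we mean any nonnegative function $\mathcal V$ of the state that vanishes exactly at $\xi_\star$. It may depend on the objectives. Berg Thomsen et al. (2026) call $\mathcal V$ a *candidate* if, in addition,

$$
\mathcal V(\xi)\ge(\xi-\xi_\star)^\top(P\otimes I_d)(\xi-\xi_\star)+p\,\big(f(x)-f(x_\star)\big)
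$$

for some $P\succeq0$ and $p\ge0$ with $\operatorname{Tr}P+p=1$. Our lower bound does not need this condition.

**Contraction factors.** Let $\rho(\mathcal V,\eta)\in[0,\infty]$ be the least $\rho$ such that

$$
\mathbb E\,\mathcal V(\xi_1)\le\rho\;\mathbb E\,\mathcal V(\xi_0) \tag{4}
$$

for all admissible objectives and compressors. As in Berg Thomsen et al. (2026), worst cases range over all initial values $(x_0,d_0)$ or $(x_0,e_0)$. As in their counterexamples, compression is an oracle that may use any operator satisfying Assumption 1 at each iteration. Conditioning and iterating (4) gives $\mathbb E\,\mathcal V(\xi_k)\le\rho^k\,\mathbb E\,\mathcal V(\xi_0)$.

## 3. Main Results

Both theorems involve the step size and rate

$$
\eta^\star:=\frac2{L+\mu}\cdot\frac{1-s}{1+s},\qquad
\rho_\star:=s+\frac{1-s}2\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Psi,
$$

where

$$
\Psi:=1-s+\sqrt{(1+s)^2+\frac{16s\kappa}{(\kappa-1)^2}} .
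$$

The rate has a more convenient description. Put $q:=\frac{\kappa-1}{\kappa+1}$ and $c:=(1-s)q$. Let $r:=\frac12\big(c+\sqrt{c^2+4s}\big)$ be the positive root of

$$
r^2=cr+s. \tag{5}
$$

Since $16\kappa/(\kappa-1)^2=4/q^2-4$, we have $\Psi=1-s+\sqrt{(1-s)^2+4s/q^2}=2r/q$. Therefore

$$
\rho_\star=s+cr=r^2 .
$$

Moreover $r<1$, because $0<c<1-s$.

### 3.1 Error Feedback 21

**Theorem 1** (Berg Thomsen et al., 2026). *Let Assumption 1 hold and let $f^{(i)}\in\mathcal F_{\mu,L}$ for all $i$. For $\mathrm{EF^{21}}$, the function*

$$
\mathcal V(\xi):=\frac{\sqrt\epsilon}n\Big\|\sum_{i=1}^n g^{(i)}\Big\|^2+\sum_{i=1}^n\big\|g^{(i)}-d^{(i)}\big\|^2 \tag{6}
$$

*is a candidate Lyapunov function with the following properties.*

*(i) Contraction. With $\eta=\eta^\star$, we have $\mathbb E\,\mathcal V(\xi_{k+1})\le\rho_\star\,\mathbb E\,\mathcal V(\xi_k)$ for all $k$.*

*(ii) Multi-step tightness. With $\eta=\eta^\star$, the worst-case value of $\mathbb E\,\mathcal V(\xi_k)/\mathcal V(\xi_0)$ is $\rho_\star^k$ for all $k$.*

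*(iii) Optimality. For every $\eta>0$ and every Lyapunov function $\mathcal V'$, we have $\rho(\mathcal V',\eta)\ge\rho_\star$. The inequality is strict if $\eta\ne\eta^\star$.*

The local minimizers may differ. By (i) and (iii), the pair $(\mathcal V,\eta^\star)$ minimizes the contraction factor jointly over Lyapunov functions and step sizes.

The proof is in Appendix A. Its idea is easiest to see for $n=1$, in the variables $u=(1+s)g-d$ and $v=d$. There, $(1+s)\mathcal V$ equals $\|u\|^2+s\|v\|^2$. After one step, its expectation is at most

$$
s\big(\|u\|+c\|v\|\big)^2+s^2\|v\|^2 .
$$

Young's inequality and (5) bound this by $r^2\big(\|u\|^2+s\|v\|^2\big)$. The only additional tool needed for $n>1$ is (1).

### 3.2 Classic Error Feedback under Statistical Homogeneity

Classic error feedback can cycle when the local minimizers differ (Berg Thomsen et al., 2026), so the second theorem assumes that they agree.

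**Theorem 2** (Berg Thomsen et al., 2026). *Let Assumption 1 hold, and let every $f^{(i)}\in\mathcal F_{\mu,L}$ be minimized at $x_\star$. For $\mathrm{EF}$, the function*

$$
\mathcal V(\xi):=\frac1{n\sqrt\epsilon}\Big\|\sum_{i=1}^n e^{(i)}\Big\|^2+\sum_{i=1}^n\big\|x-x_\star-e^{(i)}\big\|^2 \tag{7}
$$

*is a candidate Lyapunov function, and statements (i)–(iii) of Theorem 1 hold.*

Appendix A proves the two theorems together.

## 4. Conclusion

The tight analyses of $\mathrm{EF}$ and $\mathrm{EF^{21}}$ reduce to one recursion and one inequality, which explains why the methods have the same optimal tuning and rate. Equation (5) supplies the weights in Young's inequality, and it is also the characteristic equation of the hard instance. The empirical laws that Berg Thomsen et al. (2026) propose for agent-dependent $\mu$ and $L$ are not addressed here.

## A. Proofs

The functions (6) and (7) vanish exactly at the fixed point. They are positive semidefinite quadratic forms in $\xi-\xi_\star$, with traces $2n+s$ and $2n+1/s$. Both traces exceed $1$, so dividing each matrix by its trace gives a valid $P$, with $p=0$. Hence both functions are candidates, and it remains to prove (i)–(iii).

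### A.1 A Common Recursion

Define a vector $a_k$ and tuples $b_k,h_k$ as follows.

| Method | $a_k$ | $b_k$ | $h_k$ |
|---|---|---|---|
| $\mathrm{EF^{21}}$ | $\bar g_k$ | $g_k-d_k$ | $g_{k+1}-g_k$ |
| $\mathrm{EF}$ | $x_\star-x_k+\bar e_k$ | $e_k$ | $\eta g_k$ |

All three are determined before the compression at iteration $k$. Both algorithms then read

$$
a_{k+1}=a_k+\bar h_k,\qquad
b_{k+1}^{(i)}=b_k^{(i)}+h_k^{(i)}-\mathcal C\big(b_k^{(i)}+h_k^{(i)}\big). \tag{8}
$$

For $\mathrm{EF^{21}}$, we have $x_{k+1}-x_k=-\eta(a_k-\bar b_k)$. For $\mathrm{EF}$, we have $x_k-x_\star=-(a_k-\bar b_k)$ and $\nabla f^{(i)}(x_\star)=0$. In either case, applying (3) to each $f^{(i)}$ at these two points gives

$$
\Big\|h_k+\eta\frac{L+\mu}2(a_k-\bar b_k)\Big\|\le\eta\frac{L-\mu}2\|a_k-\bar b_k\| .
$$

At $\eta=\eta^\star$, multiplying by $1+s$ yields

$$
\big\|(1+s)h_k+(1-s)(a_k-\bar b_k)\big\|\le c\,\|a_k-\bar b_k\|. \tag{9}
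$$

### A.2 Proof of Contraction

**Lemma 3.** *For either method with $\eta=\eta^\star$, conditionally on the past,*

$$
\mathbb E\big[s\|a_{k+1}\|^2+\|b_{k+1}\|^2\big]\le r^2\big(s\|a_k\|^2+\|\bar b_k\|^2+s\|b_k-\bar b_k\|^2\big).
$$

*Proof.* Drop the index $k$ and set

$$
u:=\bar b+sa+s(b-\bar b),\qquad v:=a-b,\qquad w:=(1+s)h+(1-s)(a-\bar b).
$$

Then $u+w=(a+h)+s(b+h)$. By (9) and (1), $\|w\|\le c\|\bar v\|\le c\|v\|$. By (5), the weights $s/r^2$ and $c/r$ sum to $1$, so Young's inequality gives

$$
\|u+w\|^2\le\frac{r^2}s\|u\|^2+\frac rc\|w\|^2\le\frac{r^2}s\|u\|^2+cr\|v\|^2. \tag{10}
$$

Consequently,

$$
\begin{aligned}
(1+s)\,\mathbb E\big[s\|a_{k+1}\|^2+\|b_{k+1}\|^2\big]
&\le s(1+s)\big(\|a+h\|^2+s\|b+h\|^2\big) &&\text{by (8), (1), Assumption 1}\\
&=s\|u+w\|^2+s^2\|v\|^2 &&\text{by (2)}\\
&\le r^2\big(\|u\|^2+s\|v\|^2\big) &&\text{by (10), (5)}\\
&=r^2\big(\|\bar b+sa\|^2+s\|\bar b-a\|^2+(s^2+s)\|b-\bar b\|^2\big) &&\text{by (1)}\\
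&=(1+s)\,r^2\big(\|\bar b\|^2+s\|a\|^2+s\|b-\bar b\|^2\big) &&\text{by (2).}\qquad\blacksquare
\end{aligned}
$$

*Proof of (i).* Put

$$
U_k:=s\|a_k\|^2+\|b_k\|^2,\qquad
W_k:=s\|a_k\|^2+\|\bar b_k\|^2+s\|b_k-\bar b_k\|^2 .
$$

By (1), $W_k\le U_k$. Lemma 3 therefore gives

$$
\mathbb E\,W_{k+1}\le\mathbb E\,U_{k+1}\le\rho_\star\,\mathbb E\,W_k\le\rho_\star\,\mathbb E\,U_k ,
$$

so both $U$ and $W$ contract at rate $\rho_\star$. For $\mathrm{EF^{21}}$, the function (6) equals $nU_k$. For $\mathrm{EF}$, we have $x_k-x_\star-e_k=-a_k-(b_k-\bar b_k)$, so by (1) the function (7) equals $nW_k/s$. $\blacksquare$

### A.3 Proof of Tightness and Optimality

**The hard instance.** Fix $\eta>0$. Give every agent the objective $\frac\lambda2\|x\|^2$, with $\lambda=\mu$ if $\eta\le\eta^\star$ and $\lambda=L$ otherwise. Let all agents have the same initial values and the same randomness. All vectors will lie on one coordinate axis, so we treat $a_k,b_k$ as scalars. Any pair $(a_0,b_0)$ can be obtained by choosing the initial values.

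Put $t:=\eta\lambda$. For both methods, $h_k=-t(a_k-b_k)$. With the admissible compressor $\mathcal C(y)=(1+s)y$, recursion (8) becomes

$$
\begin{pmatrix}a_{k+1}\\b_{k+1}\end{pmatrix}=M\begin{pmatrix}a_k\\b_k\end{pmatrix},\qquad
M:=\begin{pmatrix}1-t&t\\ st&-s(1+t)\end{pmatrix}.
$$

This matrix has determinant $-s$ and trace $\tau=1-s-(1+s)\eta\lambda$. Its eigenvalues are therefore real, and an eigenvalue $z$ of largest modulus satisfies

$$
|z|=\tfrac12\big(|\tau|+\sqrt{\tau^2+4s}\big).
$$

At $\eta=\eta^\star$, the formula for $\tau$ gives $c$ for $\lambda=\mu$ and $-c$ for $\lambda=L$. Since $\tau$ decreases in $\eta$ for fixed $\lambda$, our choice of $\lambda$ gives $|\tau|>c$ whenever $\eta\ne\eta^\star$. Hence

$$
z=r\ \text{ if }\eta=\eta^\star,\qquad |z|>r\ \text{ otherwise}. \tag{11}
$$

Because $st\ne0$, the vector $(1,0)$ is not an eigenvector, so $z$ has an eigenvector of the form $(\alpha,1)$. Starting there gives $\xi_k=z^k\xi_0$, with $\xi_0\ne\xi_\star=0$.

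*Proof of (ii).* At $\eta=\eta^\star$, this run has $\mathcal V(\xi_k)=r^{2k}\mathcal V(\xi_0)$ for all $k$. By (i), no run has a larger ratio. $\blacksquare$

*Proof of (iii).* Write $\rho:=\rho(\mathcal V',\eta)$, which we may assume is finite. By (11) and $r<1$, it suffices to show that $\rho\ge\min\{1,z^2\}$.

If $\mathcal V'$ is a quadratic form plus a multiple of $f(x)-f(x_\star)$, this is immediate: the run above has $\mathcal V'(\xi_1)=z^2\mathcal V'(\xi_0)$.

For an arbitrary $\mathcal V'$, we modify the run so that it has a small chance of reaching one fixed nonzero state. Let $k\ge2$. The compression that produces $b_k=z^k$ has an input $y$ with $\epsilon y^2=z^{2k}$. On this input, let the compressor instead make the error $\beta_k$ with probability $\pi_k$, and no error otherwise, where

$$
\beta_k:=\frac{1-(1-t)\alpha z^k}{t},\qquad \pi_k:=\frac{z^{2k}}{z^{2k}+\beta_k^2}.
$$

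This is admissible because $\pi_k\beta_k^2\le z^{2k}$. Transmit all later messages exactly. With probability at least $\pi_k$,

$$
(a_{k+1},b_{k+1})=\big((1-t)\alpha z^k+t\beta_k,\ 0\big)=(1,0).
$$

The corresponding state $\xi^\circ\ne\xi_\star$ does not depend on $k$, and neither does $\xi_0$. Iterating (4) gives

$$
\rho^{k+1}\,\mathcal V'(\xi_0)\ge\mathbb E\,\mathcal V'(\xi_{k+1})\ge\pi_k\,\mathcal V'(\xi^\circ).
$$

Here $\mathcal V'(\xi^\circ)>0$ and $1/\pi_k=1+(\beta_k/z^k)^2=O(1+z^{-2k})$. Taking $k$-th roots and letting $k\to\infty$ yields $\rho\ge\min\{1,z^2\}$. $\blacksquare$

**Remark (Standard initializations).** The factor $\rho_\star^k$ is also sharp along runs started as in Algorithms 1 and 2. On the hard instance at $\eta^\star$, these start at multiples of $(1,0)$ and $(1,-s)$, respectively. Neither is an eigenvector of $M$, and the second eigenvalue $-s/r$ has modulus less than $r$. So for $x_0\ne0$, the pair $r^{-j}(a_j,b_j)$ tends to a nonzero multiple of $(\alpha,1)$, and $\mathcal V(\xi_{j+k})/\mathcal V(\xi_j)\to\rho_\star^k$ as $j\to\infty$.
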